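# Worst-Case Sensitivity of the Nested Logit Model to Selective Revenue Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the breakpoints of the optimal assortment revenue under the nested logit model when the revenues of some products are reduced by a common amount. The worst case is $\Theta(mn^2)$ for the two-level model with $m$ nests of $n$ products, and $\Theta(N^d)$ for $N$ products and any fixed number $d$ of levels. With logarithmically many levels, it is at least $N^{(1/2-o(1))\log_2 N}$. When all revenues are reduced, the count is known to be at most linear.

*Keywords:* revenue management, assortment optimization, nested logit model, sensitivity analysis, parametric optimization, lower bound

## 1. Introduction

A firm with limited capacity chooses its assortment after deducting an opportunity cost from the product revenues. Because this cost changes over time, it is useful to list the optimal assortments for all of its values in advance. Talluri and van Ryzin [1] showed that such a list describes the optimal policy on a single flight leg.

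Under the nested logit model with nest parameters in $(0,1]$, an optimal assortment can be found in polynomial time, both with two levels [2] and with arbitrarily many [3]. For the two-level model with $m$ nests of $n$ products, Li and Rusmevichientong [4] studied the optimal revenue $Z(\delta)$ when *every* product revenue is reduced by $\delta$. They proved that $Z$ has at most $nm$ breakpoints, and that one run of their greedy algorithm finds them all in $O(nm\log m)$ time. The algorithm merges products into "lumps" that are always offered together, and a uniform reduction changes neither the lumps nor their order.

In the network problems that motivate [4], however, the opportunity cost of a leg is charged only to the products that use it; see [5]. The lumps then depend on $\delta$. In this paper, we determine how far the sensitivity analysis of [4] can be extended to this setting.

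For two levels, reducing only some of the revenues can create $m\lfloor (n+1)^2/4\rfloor$ breakpoints, for any prescribed nest parameters in $(0,1)$ (Theorem 3.3). There are never more than $mn(n+1)$, even if each revenue falls at its own rate (Theorem 2.3). Each further level multiplies the worst case by a factor linear in the number of products. Let $B_d(N)$ be the largest number of breakpoints with at most $d$ levels and at most $N$ products. Theorems 2.3 and 4.1 show that, for $N\ge d2^d$,

$$2^{-d(d+1)/2}(N/d)^d-1\;\le\;B_d(N)\;\le\;2N(4N)^{d-1}.$$

The upper bound allows product-specific rates. The lower bound reduces a subset of the revenues by a common amount and uses small nest parameters. It also holds for any prescribed common nest parameter in $(0,1)$ if product-specific rates are allowed (Proposition 4.4).

Thus, $B_d(N)=\Theta(N^d)$ for fixed $d$. With logarithmically many levels, no algorithm can list the optimal assortments in a number of steps polynomial in $N$. Moreover, over a long horizon, the optimal policy for selling a *single seat* can pass through this many assortments when some products do not use the seat (Proposition 4.5). Our bounds are in terms of the number of products. The examples use weights and revenues of very different magnitudes, including a large no-purchase weight, and we do not bound their encoding lengths.

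To our knowledge, no superlinear lower bound was known for this problem. The candidate collections in [3] have linear size, and those of size $O(mn^2)$ in [6, 7] arise from cardinality constraints. Our upper bound starts from the candidate-set principle of [2, 3, 6]. A similar contrast between monotone and general parameters is known for minimum cuts [8, 9]. Our recursion multiplies the number of breakpoints using a constant number of copies of a smaller instance, one of them reversed. This pattern comes from lower bounds for parametric shortest paths [10–12]. The new part is its realization in a tree of nests.

**Problem Description.** Following [3], we describe the model by a rooted tree. The leaves are the products, and the other non-root nodes are the nests. Nest $i$ has a parameter $\tau_i\in(0,1]$. Product $j$ has a preference weight $v_j>0$, a revenue $r_j\ge0$ and a *rate* $a_j\ge0$, and its reduced revenue is $r_j-a_j\delta$. We call it *discounted* if $a_j=1$ and *undiscounted* if $a_j=0$.

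For an assortment $S$ and a product $j$, let

$$V_j(S)=v_j\mathbf 1\{j\in S\},\qquad P_j(S,\delta)=V_j(S)(r_j-a_j\delta).$$

A *forest* $F$ is a collection of disjoint trees of nests and products. We identify a tree with its top node, and let $V_F=\sum_{c\in F}V_c$ and $P_F=\sum_{c\in F}P_c$. If the children of nest $i$ form the forest $F$, then

$$V_i(S)=V_F(S)^{\tau_i},\qquad P_i(S,\delta)=V_F(S)^{\tau_i-1}P_F(S,\delta),$$

and both are zero when $V_F(S)=0$. Finally, if $F$ is the forest below the root and $v_0>0$ is the no-purchase weight, then

$$\mathsf{Rev}(S,\delta)=\frac{P_F(S,\delta)}{v_0+V_F(S)},\qquad Z(\delta)=\max_S\mathsf{Rev}(S,\delta).$$

The *height* of a forest is the largest number of nests above one product. A model has at most $d$ levels if its forest has height at most $d-1$. The case $d=1$ is the multinomial logit model, and $d=2$ is the model of [4]. The function $Z$ is convex, nonincreasing and piecewise linear, and we count its breakpoints in $(0,\infty)$.

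## 2. Upper Bounds on the Number of Breakpoints

For a forest $F$ and $(\delta,u)\in\mathbb R^2$, define

$$\phi_F(\delta,u)=\max_S\{P_F(S,\delta)-uV_F(S)\}=\sum_{c\in F}\phi_c(\delta,u),$$

where $S$ ranges over the sets of products in $F$. For the forest below the root, every $S$ satisfies $P_F(S,\delta)-Z(\delta)V_F(S)\le v_0Z(\delta)$, with equality exactly when $S$ is optimal. Hence, the optimal assortments at $\delta$ are those that attain $\phi_F(\delta,Z(\delta))$.

A *piece* of a convex piecewise linear function is an affine function that agrees with it on a nonempty open set. Let $\pi(F)$ be the number of pieces of $\phi_F$. The first lemma puts the candidate-set principle of [2, 3, 6] in the form that we need.

**Lemma 2.1** (Nesting Creates No Pieces). *If the children of nest $i$ form the forest $F$, then $\pi(i)\le\pi(F)$. Moreover, for every forest $F$ with $N$ products and every $\delta$, the function $\phi_F(\delta,\cdot)$ has at most $N$ breakpoints.*

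*Proof.* Fix $\delta$, and let $\mathcal C$ be a family that contains a maximizer for $\phi_F(\delta,u)$ for every $u\in\mathbb R$. Taking $u$ large shows that $\varnothing\in\mathcal C$. We claim that $\mathcal C$ also contains a maximizer for $\phi_i(\delta,u)$ for every $u$.

Fix $u$, and let $y=\max_{T\in\mathcal C}\{P_i(T,\delta)-uV_i(T)\}\ge0$. The function $f(x)=ux+yx^{1-\tau_i}$ is concave on $(0,\infty)$, and $P_F(T,\delta)\le f(V_F(T))$ for every nonempty $T\in\mathcal C$. Given a nonempty $S$, let $\alpha+\beta x$ be the tangent to $f$ at $V_F(S)$. As $\alpha=\tau_i\,y\,V_F(S)^{1-\tau_i}\ge0$, we have

$$P_F(T,\delta)-\beta V_F(T)\le\alpha\qquad\text{for all }T\in\mathcal C.$$

Thus, $\phi_F(\delta,\beta)\le\alpha$, which gives $P_F(S,\delta)\le f(V_F(S))$. Equivalently, $P_i(S,\delta)-uV_i(S)\le y$, proving the claim.

Choosing one assortment for each piece of $\phi_F$ gives $\pi(i)\le\pi(F)$. Choosing one for each piece of $\phi_F(\delta,\cdot)$ shows that nesting does not increase the number of breakpoints in $u$. A single product has one such breakpoint, and the count is subadditive under sums. The second statement follows by induction. □

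When all rates equal one, $\phi_F(\delta,u)=\phi_F(0,u+\delta)$ and $Z(\delta)+\delta$ is increasing, so Lemma 2.1 recovers the linear bound of [4]. For general rates, we must count pieces in the plane.

**Lemma 2.2** (Counting Pieces). *A tree $c$ with $N$ products and height at most $h$ satisfies $\pi(c)-1\le N(4N)^h$.*

*Proof.* We use induction on $h$. A single product has two pieces. Otherwise, let $F$ be the forest of children of the top nest. By Lemma 2.1, it suffices to bound $\pi(F)$.

Draw $\delta$ horizontally and $u$ vertically. A *cell* is the closed convex region on which a function equals one of its pieces, and an *edge* is a one-dimensional intersection of two cells. The adjacency graph of the cells is simple and planar, so $\phi_{c'}$ has at most $3(\pi(c')-1)$ edges for each $c'\in F$. By induction, the total number $E$ of these edges is at most $3N(4N)^{h-1}$. A vertical line that contains no edge and no endpoint of an edge meets at most $N$ of them, because each crossing gives a separate breakpoint of some $\phi_{c'}(\delta,\cdot)$.

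Now consider the cells of $\phi_F$. A vertical line far to the left meets the interior of every cell on which $\delta$ is unbounded below. By Lemma 2.1, there are at most $N+1$ such cells. They include the cell of the full assortment, whose interior contains $(\delta,u)$ for every $\delta$ and all sufficiently negative $u$.

Each remaining cell therefore contains no downward vertical ray, and so it has a lowest leftmost point $q$. Two nonparallel sides of the cell start at $q$, and each points either to the right or straight up. Since $\phi_F=\sum_{c'\in F}\phi_{c'}$, each side begins along one of the $E$ edges. These two edges determine $q$ and the directions of both sides, and hence they determine the cell.

Let $\operatorname{left}(e)\ge-\infty$ be the infimum of $\delta$ on an edge $e$. Name the two edges $e$ and $e'$ so that $\operatorname{left}(e)\ge\operatorname{left}(e')$, taking $e$ to be the vertical edge if there is one. As $e'$ extends to the right of $q$, it meets all vertical lines just to the right of $\operatorname{left}(e)$, or all those sufficiently far to the left if $\operatorname{left}(e)=-\infty$. There are thus at most $N$ choices of $e'$ for each $e$, and

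$$\pi(F)-1\le N+NE\le N+3N^2(4N)^{h-1}\le N(4N)^h.\qquad\square$$

We obtain the upper bounds by following the convex curve $u=Z(\delta)$ through these cells.

**Theorem 2.3** (Upper Bounds). *For arbitrary rates, $B_d(N)\le2N(4N)^{d-1}$. In the two-level model with $m$ nests of $n$ products, $Z$ has at most $mn(n+1)$ breakpoints. If each nest $i$ of a two-level model consists of $k_i$ discounted and $\ell_i$ undiscounted products, then $Z$ has at most $2\sum_i(k_i\ell_i+k_i+\ell_i)$ breakpoints.*

*Proof.* For a child $c$ of the root, let $f_1,\ldots,f_{\pi(c)}$ be the pieces of $\phi_c$. Label each $\delta$ with the smallest index $p$ that maximizes $f_p(\delta,Z(\delta))$. For $p<q$, the difference

$$g(\delta)=f_p(\delta,Z(\delta))-f_q(\delta,Z(\delta))$$

is an affine function plus a multiple of $Z$, so it is convex or concave. Therefore, one of the sets $\{g<0\}$ and $\{g\ge0\}$ is an interval, and the labels contain neither $p,q,p,q$ nor $q,p,q,p$ as a subsequence.

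A sequence on $K$ symbols with no equal neighbors and no such alternation has length at most $2K-1$ [13]. Hence, the label changes at most $2(\pi(c)-1)$ times. On an interval where no child changes its label, one assortment remains optimal and $Z$ is affine. It follows that $Z$ has at most $2\sum_c(\pi(c)-1)$ breakpoints, and Lemma 2.2 gives the first bound.

For two levels, Lemma 2.1 bounds $\pi(i)$ by the number of regions formed by the lines $u=r_j-a_j\delta$ of the products in nest $i$. This is at most $1+n(n+1)/2$ in general, and at most $(k_i+1)(\ell_i+1)$ for two families of parallel lines. □

## 3. A Two-Level Construction

Both lower bounds use a nest that is dominated by one product. Let $F$ be a forest whose revenues may be negative, and let $\tau\in(0,1)$. For $\omega>0$, the *anchored nest* $\mathcal A_\omega$ has parameter $\tau$ and the following children:

- the trees of $F$, with every revenue increased by $\omega$;
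- a discounted product, called the *anchor*, with weight $\omega$ and revenue $\omega/(1-\tau)$.

All revenues in $\mathcal A_\omega$ are nonnegative when $\omega$ is large. Using the original revenues of $F$, define

$$H(S,\delta)=P_F(S,\delta)+\delta V_F(S)+\frac\tau2\,\big(V_F(S)-\delta\big)^2.$$

**Lemma 3.1** (Quadratic Limit). *Fix $\delta$, and suppose that $H(\cdot,\delta)$ has a unique maximizer $S^*$. For all sufficiently large $\omega$, the unique maximizer of $P_{\mathcal A_\omega}(\cdot,\delta)$ consists of $S^*$ and the anchor.*

*Proof.* By induction on the height, increasing all revenues by $\omega$ adds $\omega V_F$ to $P_F$. For a set $S$ of products in $F$, write $x=V_F(S)$ and $y=x/\omega$. Taylor expansion gives

$$(1+y)^{\tau-1}=1-(1-\tau)y+O(y^2),\qquad (1+y)^{\tau-1}\Big(\frac1{1-\tau}+y\Big)=\frac1{1-\tau}+\frac\tau2y^2+O(y^3).$$

Consequently,

$$\begin{aligned}
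\omega^{1-\tau}P_{\mathcal A_\omega}(S\cup\{\text{anchor}\},\delta)
&=(1+y)^{\tau-1}\Big[\omega^2\Big(\frac1{1-\tau}+y\Big)-\omega\delta+P_F(S,\delta)\Big]\\
&=\frac{\omega^2}{1-\tau}-\omega\delta-\frac{\tau\delta^2}2+H(S,\delta)+O(1/\omega).
\end{aligned}$$

There are finitely many sets $S$, so for large $\omega$, the set $S^*$ is the unique best choice to offer with the anchor. The resulting value of $P_{\mathcal A_\omega}$ is asymptotic to $\omega^{1+\tau}/(1-\tau)$, whereas every assortment without the anchor has value $O(\omega)$. □

**Interpretation of $H$.** The convex quadratic term makes each product more attractive when more weight is offered in the nest, which is the effect behind the lumps of [4]. In the example below, light discounted products leave one at a time as $\delta$ grows. Each time a heavier undiscounted product enters, they all return with it, and the process starts again.

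The next lemma allows us to work with $\phi_F(\delta,0)=\max_SP_F(S,\delta)$ in place of $Z$.

**Lemma 3.2** (Large No-Purchase Weight). *Let $F$ be the forest below the root. If $\phi_F(\cdot,0)$ has at least $K$ breakpoints in $(0,\infty)$, then so does $Z$ for all sufficiently large $v_0$.*

*Proof.* Choose $K+1$ positive points at which $\phi_F(\cdot,0)$ is differentiable, with distinct derivatives. At each point, every maximizer $S$ of $P_F$ has this derivative as the slope of $P_F(S,\cdot)$. As $v_0\to\infty$, the coefficients of $v_0\mathsf{Rev}(S,\cdot)$ converge to those of $P_F(S,\cdot)$. Thus, for large $v_0$, every optimal assortment at these points maximizes $P_F$, and the right derivatives of $v_0Z$ converge to $K+1$ distinct values. □

Note that distinct assortments that are unique maximizers of $P_F(\cdot,\delta)$, each for some $\delta$, give distinct pieces of $\phi_F(\cdot,0)$. The following theorem shows that the two-level bounds of Theorem 2.3 have the correct order.

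**Theorem 3.3** (Two-Level Lower Bound). *For $i=1,\ldots,m$, let $\tau_i\in(0,1)$, $k_i\ge1$ and $\ell_i\ge0$ be given. There is a two-level instance in which nest $i$ has parameter $\tau_i$, $k_i$ discounted products and $\ell_i$ undiscounted products, and $Z$ has at least $\sum_i k_i(\ell_i+1)$ breakpoints. In particular, $m$ nests of $n$ products can give at least $m\lfloor(n+1)^2/4\rfloor$ breakpoints.*

*Proof.* We first build one nest and omit its index. Let $F$ contain undiscounted products $s=1,\ldots,\ell$ with weight $1$ and revenue $\tau/2-s$, and discounted products $j=1,\ldots,k-1$ with weight $\eta>0$ and revenue $\tau j/k$. For sets $U$ and $I$ of the two types,

$$H(U\cup I,\delta)=\sum_{s\in U}\Big(\frac\tau2-s+\delta\Big)+\tau\eta\sum_{j\in I}\frac jk+\frac\tau2\big(|U|+\eta|I|-\delta\big)^2.$$

Consider the $k(\ell+1)$ values

$$\delta=p+\frac{q+1/2}{k},\qquad p=0,\ldots,\ell,\quad q=0,\ldots,k-1.$$

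At $\eta=0$, the unique best $U$ of size $s$ is $\{1,\ldots,s\}$. Passing from size $s-1$ to size $s$ changes $H$ by $(1-\tau)(\delta-s)$, so the unique best $U$ is $\{1,\ldots,p\}$. By continuity, we can fix $\eta\in(0,1/(2k^2))$ so that every maximizer has $U=\{1,\ldots,p\}$ at each of these values of $\delta$.

Given this $U$, adding $j\notin I$ to $I$ changes $H$ by

$$\tau\eta\Big[\frac{j-q-1/2}{k}+\eta\big(|I|+\tfrac12\big)\Big].$$

For every $I$, this is positive if $j>q$ and negative otherwise. Hence, the unique maximizer has $I=\{q+1,\ldots,k-1\}$.

By Lemma 3.1, for large $\omega$, the function $\phi_{\mathcal A_\omega}(\cdot,0)$ has at least $k(\ell+1)$ distinct pieces on $(0,\infty)$ whose assortments contain the anchor. These pieces have negative slopes. As the function is nonnegative, it has one more piece to their right, and thus at least $k(\ell+1)$ breakpoints. Including the anchor, the nest has $k$ discounted products.

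Now build all $m$ nests in this way. Increasing the discounted revenues of nest $i$ by $\gamma_i\ge0$ translates its breakpoints by $\gamma_i$. Choose these translations so that no two nests share a breakpoint. Then $\sum_i\phi_i(\cdot,0)$ has at least $\sum_i k_i(\ell_i+1)$ breakpoints, and Lemma 3.2 applies. For the last statement, take $k_i=\lceil n/2\rceil$ and $\ell_i=\lfloor n/2\rfloor$. □

## 4. A Multi-Level Construction

The assortments in Theorem 3.3 behave like a counter with two digits, $p$ and $q$. We now show that each additional level can supply one more digit.

**Theorem 4.1** (Multi-Level Lower Bound). *For any integers $b_1,\ldots,b_d\ge2$, there is an instance with at most $d$ levels, at most $\sum_{i=1}^d2^{d-i}b_i$ products and all rates in $\{0,1\}$, for which $Z$ has at least $b_1\cdots b_d-1$ breakpoints. Consequently, for $N\ge d2^d$,*

$$B_d(N)\ge2^{-d(d+1)/2}(N/d)^d-1.$$

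*In particular, $B_d(N)=\Theta(N^d)$ for every fixed $d$, and $B_d(N)\ge N^{(1/2-o(1))\log_2N}$ for $d=\lfloor\log_2N-\log_2\log_2N\rfloor$.*

The proof controls the total weight that a forest offers as $\delta$ varies. Let $L=b_1\cdots b_d-1$ and $D=\{0,1,\ldots,L\}$. Call a forest $F$ *regular* if its revenues are nonnegative, its rates are in $\{0,1\}$, and $P_F(\cdot,\delta)$ has a unique maximizer $S_F(\delta)$ for every $\delta\in D$. Its *trace* is the vector $w_F\in\mathbb R^D$ given by

$$w_F(\delta)=V_F(S_F(\delta)).$$

Let $\mathcal K(h,s)\subseteq\mathbb R^D$ be the closure of the set of vectors $w_F+\gamma$, where $\gamma$ is a constant and $F$ is a regular forest with height at most $h$ and at most $s$ products. This set is closed under adding constants, and $\mathcal K(h,s)\subseteq\mathcal K(h+1,s)$.

**Lemma 4.2** (Combining Traces). *If $g\in\mathcal K(h,s)$, $g'\in\mathcal K(h,s')$ and $\lambda>0$, then $\lambda g\in\mathcal K(h,s)$ and $g+g'\in\mathcal K(h,s+s')$.*

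*Proof.* We can multiply both $V_F$ and $P_F$ by $\lambda$ by changing only the preference weights. To scale a product, multiply its weight by $\lambda$. To scale nest $i$, recursively scale its children by $\lambda^{1/\tau_i}$. This preserves the maximizers and multiplies the trace by $\lambda$. Also, a disjoint union of regular forests is regular, and its trace is the sum of their traces. Both statements follow by taking limits. □

For a divisor $M$ of $L+1$, define the staircase $t_M(\delta)=M\lfloor\delta/M\rfloor$ on $D$. It satisfies

$$t_M(L-\delta)=L+1-M-t_M(\delta).\tag{1}$$

The next lemma divides every step of a staircase into $b$ smaller steps. A reflected copy of the staircase, placed in an anchored nest, lets $b-1$ light products read the remainder $\delta-t_M(\delta)$. A second copy, placed outside the nest, cancels the unwanted weight of the first.

**Lemma 4.3** (Adding a Digit). *Let $M=bM'$ divide $L+1$, where $b\ge2$ and $M'\ge1$ are integers. If $-t_M\in\mathcal K(h,s)$, then $-t_{M'}\in\mathcal K(h+1,2s+b)$.*

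*Proof.* Set $\eta=1/(4b)$, and let $\xi\in(0,1/4)$. By the hypothesis and (1), there are a regular forest $F$, with height at most $h$ and at most $s$ products, and a constant $\gamma$ such that

$$|w_F(L-\delta)-t_M(\delta)-\gamma|\le\xi\qquad\text{for all }\delta\in D.\tag{2}$$

**Step 1 (Reflection):** Obtain $F'$ from $F$ by replacing each pair $(r_j,a_j)$ with $(r_j-a_jL,\,1-a_j)$. The rates remain in $\{0,1\}$, and the reduced revenue of product $j$ becomes $r_j-a_j(L-\delta)-\delta$. Therefore, $V_{F'}=V_F$ and

$$P_{F'}(S,\delta)+\delta V_{F'}(S)=P_F(S,L-\delta).$$

**Step 2 (Reading the Remainder):** Add to $F'$ discounted products $j=1,\ldots,b-1$ with weight $\eta$ and revenue $\tau\theta_j$, where $\theta_j=jM'-1/2-\gamma$. Form the anchored nest $\mathcal A_\omega$ with parameter $\tau$ over this enlarged forest. For a set $S$ of old products and a set $I$ of new ones,

$$H(S\cup I,\delta)=P_F(S,L-\delta)+\tau\Big[\eta\sum_{j\in I}\theta_j+\frac12\big(V_F(S)+\eta|I|-\delta\big)^2\Big].\tag{3}$$

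The bracket does not depend on $\tau$, and $S$, $I$ and $\delta\in D$ range over finite sets. As $F$ is regular, we can fix $\tau\in(0,1)$ so small that every maximizer of (3) has $S=S_F(L-\delta)$, for all $\delta\in D$.

Given this $S$, inequality (2) shows that adding $j\notin I$ to $I$ changes the bracket by

$$\eta\Big[\theta_j+w_F(L-\delta)-\delta+\eta\big(|I|+\tfrac12\big)\Big]=\eta\Big[jM'-\big(\delta-t_M(\delta)\big)-\tfrac12+\zeta\Big],$$

where $|\zeta|\le\xi+\eta b<1/2$. Since $jM'-(\delta-t_M(\delta))$ is an integer, the change is positive if $jM'>\delta-t_M(\delta)$ and negative otherwise. Thus, (3) has a unique maximizer, and its set $I(\delta)$ of new products satisfies

$$|I(\delta)|=b-1-\Big\lfloor\frac{\delta-t_M(\delta)}{M'}\Big\rfloor=b-1-\frac{t_{M'}(\delta)-t_M(\delta)}{M'}.$$

Let $x(\delta)=w_F(L-\delta)+\eta|I(\delta)|$. By Lemma 3.1, for all large $\omega$, the nest $\mathcal A_\omega$ is regular with trace $(\omega+x(\delta))^\tau$. It has height at most $h+1$ and at most $s+b$ products. Because

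$$\lim_{\omega\to\infty}\frac{\omega^{1-\tau}}{\tau}\Big[(\omega+x(\delta))^\tau-\omega^\tau\Big]=x(\delta),$$

Lemma 4.2 and closedness give $x\in\mathcal K(h+1,s+b)$. Up to an additive constant, $x$ is within $\xi$ in every coordinate of

$$g=\Big(1+\frac\eta{M'}\Big)t_M-\frac\eta{M'}\,t_{M'}.$$

The vector $g$ does not depend on $\xi$. Letting $\xi\to0$ gives $g\in\mathcal K(h+1,s+b)$.

**Step 3 (Cancellation):** We have

$$-t_{M'}=\frac{M'}\eta\Big[g+\Big(1+\frac\eta{M'}\Big)(-t_M)\Big].$$

As $-t_M\in\mathcal K(h+1,s)$, Lemma 4.2 places this vector in $\mathcal K(h+1,2s+b)$. □

We can now prove Theorem 4.1.

*Proof.* Let $M_i=b_{i+1}\cdots b_d$, so that $M_d=1$. Take discounted products $j=1,\ldots,b_1-1$ with weight $M_1$ and revenue $jM_1-1/2$. They form a regular forest of height zero with trace $(b_1-1)M_1-t_{M_1}$. Thus, $-t_{M_1}\in\mathcal K(0,b_1)$, and $d-1$ applications of Lemma 4.3 give

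$$-t_1\in\mathcal K\Big(d-1,\ \sum_{i=1}^d2^{d-i}b_i\Big).$$

As $t_1(\delta)=\delta$, some regular forest $F$ within these bounds on height and size has a trace within $1/3$ of $\gamma-\delta$, for a constant $\gamma$. The unique maximizers $S_F(0),\ldots,S_F(L)$ then have distinct weights, so they are distinct. Hence, $\phi_F(\cdot,0)$ has at least $L$ breakpoints in $(0,L)$, and Lemma 3.2 proves the first statement.

For $N\ge d2^d$, take $b_i=\lfloor N/(d2^{d-i})\rfloor\ge2$. The instance has at most $N$ products, and $b_i\ge N/(d2^{d-i+1})$. Multiplying these inequalities gives the bound on $B_d(N)$, which matches Theorem 2.3 up to a constant factor for fixed $d$. Finally, $d=\lfloor\log_2N-\log_2\log_2N\rfloor$ satisfies $d2^d\le N$ for large $N$, and

$$d\log_2(N/d)-d(d+1)/2=\big(\tfrac12-o(1)\big)(\log_2N)^2.\qquad\square$$

Small nest parameters were needed only to keep the rates in $\{0,1\}$.

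**Proposition 4.4** (Prescribed Nest Parameters). *Fix $\tau\in(0,1)$. If arbitrary nonnegative rates are allowed, the lower bounds of Theorem 4.1 hold with every nest parameter equal to $\tau$.*

*Proof.* In the definition of a regular forest, allow all nonnegative rates and require every nest parameter to equal $\tau$. Only the construction in Lemma 4.3 changes.

Let $\bar a\ge1$ bound the rates in $F$, and let $\varepsilon\in(0,1)$. In Step 1, use the pairs $(r_j-a_jL,\,\bar a-a_j)$. In Step 2, give the new products rate $\bar a$ and revenue $\varepsilon\theta_j$, and call the enlarged forest $G$. To form the nest, increase the revenues of $G$ by $\kappa=\varepsilon\omega/\tau$, and use an anchor with weight $\omega$, revenue $\kappa/(1-\tau)$ and rate $(\bar a-\varepsilon)/(1-\tau)$. The two expansions in the proof of Lemma 3.1 give the conclusion of that lemma with $H$ replaced by

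$$P_G+\bar a\,\delta V_G+\frac\varepsilon2(V_G-\delta)^2.$$

This is the right-hand side of (3) with $\varepsilon$ in place of $\tau$. We choose $\varepsilon$ small, and the rest of the proof is unchanged. □

We do not know whether trees of unrestricted depth can have more than $N^{O(\log N)}$ breakpoints.

**Application to Single-Leg Capacity Allocation.** Consider the multi-period problem of [1, 4], with one customer per period. Suppose that each discounted product uses a seat, while the undiscounted products use none and are always available. Let $Z_\infty$ be the optimal revenue from the undiscounted products alone. The optimal expected revenue $J_t(x)$ with $x$ seats and $t$ periods remaining satisfies $J_0\equiv0$, $J_t(0)=tZ_\infty$ and

$$J_t(x)=J_{t-1}(x)+Z\big(J_{t-1}(x)-J_{t-1}(x-1)\big),\qquad x\ge1.$$

If all $N$ products use a seat, the linear bound on breakpoints shows that $N+1$ assortments suffice for an optimal policy. Without this assumption, one seat can require $\Omega(N^d)$ assortments for fixed $d$, and superpolynomially many at logarithmic depth.

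**Proposition 4.5** (Selling One Seat). *Take the forest $F$ from the proof of Theorem 4.1 and a single seat. For all sufficiently large $v_0$, there is a horizon over which every optimal policy offers at least $L=b_1\cdots b_d-1$ distinct assortments on the sample path with no sales.*

*Proof.* Choose $\rho\in(0,1)$ so that, for every $q\in D$, the set $S_F(q)$ uniquely maximizes $P_F(\cdot,\delta)$ at both $\delta=q$ and $\delta=q+\rho$. For large $v_0$, it is the unique optimal assortment at both points, and therefore throughout $[q,q+\rho]$. We also have $Z(0)<\rho$ for large $v_0$.

The slope of $Z$ on $[L-1,L-1+\rho]$ is strictly smaller than its slope on $[L,L+\rho]$, so it is negative. Hence, $Z(L-1)>Z(L)\ge Z_\infty$.

Let $\Delta_t=J_t(1)-J_t(0)$. Then $\Delta_0=0$ and

$$\Delta_{t+1}-\Delta_t=Z(\Delta_t)-Z_\infty\in[0,\rho).$$

While $\Delta_t\le L-1$, this increment is at least $Z(L-1)-Z_\infty>0$. The sequence therefore visits each interval $[q,q+\rho]$ for $q=0,\ldots,L-1$. When $\Delta_t$ lies in this interval, the only optimal assortment with one seat and $t+1$ periods remaining is $S_F(q)$. The path with no sales has positive probability under every policy, so any horizon that covers these visits gives the result. □
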